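\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,enumerate,hyperref}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\Nor}{N}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\deq}{\overset{d}{=}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[The Shepp $p$-product]{The Shepp $p$-product: R\'enyi central limit theorems and dependent factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Shepp product $XY/\sqrt{X^2+Y^2}$ of independent centered normal variables is normal. Guo and Lim showed that, under regularity at zero, its analogues for $p=1,2,\infty$ characterize the Cauchy, normal, and exponential laws, and that normalized products of i.i.d.\ factors converge weakly to these laws. We strengthen both results. Under the hypotheses of their central limit theorems, with $p=1$, $p=\infty$, or $p$ even, we give necessary and sufficient conditions for convergence in R\'enyi divergence of every order $q\in(1,\infty]$. For finite $p$ these are limit theorems for Cauchy and one-sided stable laws. They involve a new condition on the factors near zero, whose critical order is $q=1+r/p$, where $r$ is the regular variation index. For instance, a R\'enyi divergence from the Cauchy limit that is finite once must tend to zero if $q<2$, and need not if $2\le q<\infty$. We also extend the characterizations to dependent factors, keeping the regularity at zero. The Shepp $1$-product characterizes the Cauchy law under every rotation-invariant copula other than the comonotone one. The Wald form of the Shepp $2$-product characterizes the normal law among symmetric laws under every Gaussian copula of rank at least two. These are converses to two theorems of Pillai and Meng.
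\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Shepp \cite{Shepp} observed that $XY/\sqrt{X^2+Y^2}$ is normal whenever $X$ and $Y$ are independent centered normal variables. Guo and Lim \cite{GL} treat this expression as one of a family of associative products of nonzero random variables:
\[
S_1=\Bigl(\sum_{i=1}^n\frac1{X_i}\Bigr)^{-1},\qquad
S_p=\frac{\sgn(X_1\cdots X_n)}{\bigl(\sum_{i=1}^nX_i^{-p}\bigr)^{1/p}}\quad(p\text{ even}),\qquad
S_\infty=\frac1{\max_i(1/X_i)}.
\]
Their theory has two central results. Both assume that the factors are i.i.d., with a distribution function that varies regularly at zero with some index $r$. The first determines the solutions of
\begin{equation}\label{eq:fixed}
cS_p(X_1,X_2)\deq X_1 .
\end{equation}
For $r=1$ and $p=1,2,\infty$, with conditions on the signs, these are the Cauchy, centered normal, and exponential laws \cite[Theorems~4.2--4.4]{GL}; the normal case goes back to \cite{GS}. The second is the central limit theorem \cite[Theorems~5.1--5.3]{GL}: under a normalization hypothesis,
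\begin{equation}\label{eq:clt}
T_n\coloneqq n^{1/r}S_p(X_1,\dots,X_n)\dto U,
\end{equation}
where $U$ solves \eqref{eq:fixed}. Further assumptions give rates in Kolmogorov distance.

Shepp products serve as test statistics, for example in Wald tests of singular hypotheses \cite{DX}. Two limitations matter there. The factors of a Wald statistic are usually dependent. Also, weak convergence and Kolmogorov bounds do not control the relative error of a very small $p$-value. Such control comes from the R\'enyi divergences. If $T$ has density $\ell$ with respect to the law of $U$, they are
\[
D_q(T\|U)=\frac1{q-1}\log\EE\,\ell(U)^q\quad(1<q<\infty),\qquad D_\infty(T\|U)=\log\esssup\ell,
\]
and they are infinite if there is no such density. They increase with $q$ and dominate the relative entropy, and $e^{D_2}-1$ is the $\chi^2$-distance. By H\"older's inequality,
\[
\PP(T\in B)\le\bigl(e^{D_q(T\|U)}\,\PP(U\in B)\bigr)^{1-1/q}\quad\text{for every Borel set }B.
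\]
This article addresses both limitations. We summarize the results and the earlier work below.

\subsection*{Characterizations with dependent factors}
Pillai and Meng \cite{PM}, settling a conjecture of Drton and Xiao \cite{DX}, proved that certain dependent Cauchy and normal vectors satisfy versions of \eqref{eq:fixed}. Their proof rests on a rotation identity of Pitman and Williams \cite{PW}; see \cite{Liu,LW} for recent developments. Guo and Lim \cite[Section~8]{GL} note that this relaxes the sufficiency half of their Cauchy characterization, and ask how far their results extend to dependent variables. In Section~\ref{sec:char} we prove the necessity half, under their regularity conditions, for every rotation-invariant copula except the comonotone one. We also prove a converse to the normal identity, for symmetric laws that are regular at zero.

Characteristic functions do not factor in this setting. We instead study equality in a transport inequality, an idea that Tanaka \cite{Tanaka} used for independent variables of finite variance. Here the transport cost may be infinite, and the main step is to show that truncating it creates a vanishing error.

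\subsection*{Central limit theorems in R\'enyi divergence}
For sums with a Gaussian limit, Barron \cite{Barron} proved that the relative entropy tends to zero as soon as it is finite. Bobkov, Chistyakov, and G\"otze \cite{BCG19} found the criterion for $1<q<\infty$, which adds a strict bound on the Laplace transform. Bobkov and G\"otze \cite{BG} treated $q=\infty$. For non-Gaussian stable limits there are results in total variation \cite{LXY}, and, principally for laws with two heavy tails, in relative entropy \cite{BCG13} and Fisher information \cite{BCG14}. We know of no criterion for a non-Gaussian stable limit at any order $q>1$.

In Section~\ref{sec:clt} we determine exactly when \eqref{eq:clt} holds in $D_q$, for all $q\in(1,\infty]$, assuming no more than the weak limit theorems of \cite{GL} do. Up to three conditions appear. The first is that the divergence is finite once. The second concerns the factors near zero. The third concerns their large values, is modeled on \cite{BCG19,BG}, and is absent when $p=1$.

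\subsection*{A critical order}
The condition near zero has no counterpart in the Gaussian theory. For finite $p$ we show that it holds automatically when $q<1+r/p$, and that it does not follow from the other conditions when $1+r/p\le q<\infty$. The critical order is thus $2$ for the Cauchy limit and $3/2$ for the normal limit of Shepp's original product.

\section{Characterizing distributions with dependent factors}\label{sec:char}

Fix $n\ge2$. A \emph{copula} is the law of a vector $(U_1,\dots,U_n)$ with uniform marginals on $(0,1)$. A vector $X$ has this copula and marginal $F$ if it is distributed as $(F^{-1}(U_1),\dots,F^{-1}(U_n))$. The copula is \emph{comonotone} if $U_1=\dots=U_n$ almost surely. Functions of one variable act on vectors coordinatewise. The proofs for this section are in Appendix~\ref{appx:char}.

\begin{definition}[Rotation invariance]
A copula is \emph{rotation-invariant} if $(U_1+t,\dots,U_n+t)$, reduced modulo $1$, has the same law for all $t\in\RR$.
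\end{definition}

The independence copula is one example. Another is the copula of the Pillai--Meng vector $(A_j/B_j)_j$, where $A,B\sim\Nor(0,\Sigma)$ are independent and $\Sigma$ has positive diagonal. Indeed, $A_j/B_j=\cot\arg(A_j+iB_j)$, and the law of $A+iB$ is invariant under multiplication by $e^{i\theta}$. This copula is comonotone only when $\Sigma$ has rank one.

\begin{theorem}[Characterization of the Cauchy law]\label{thm:cauchy}
Let $w_1,\dots,w_n>0$ sum to $1$ and let $c>0$. Let $X$ have a rotation-invariant copula that is not comonotone, and a marginal $F$ such that, as $x\to0^+$,
\begin{enumerate}[\upshape (i)]
\item $F(x)-F(-x)$ is regularly varying with index $1$;
\item $\bigl(F(0)-F(-x)\bigr)/\bigl(F(x)-F(0)\bigr)\to1$.
\end{enumerate}
Then $c\bigl(\sum_iw_i/X_i\bigr)^{-1}\deq X_1$ if and only if $c=1$ and $F$ is a Cauchy distribution.
\end{theorem}

With equal weights the left side is $cnS_1(X_1,\dots,X_n)$, so the case of two independent factors is \cite[Theorem~4.2]{GL}. Some hypothesis on the copula is needed. Under the comonotone copula every $F$ is a solution. If $n=3$ and $X_2=-X_1$, then $S_1=X_3$ for every symmetric $F$.

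The remaining products are covered by one statement about seminorms. Let $e_1,\dots,e_n$ be the standard basis of $\RR^n$.

\begin{theorem}[Characterization by seminorms]\label{thm:norm}
Let $\Psi$ be a seminorm on $\RR^n$ such that the numbers $w_i=\Psi(e_i)$ sum to $1$ and $\Psi(se_1+te_2)<w_1|s|+w_2|t|$ whenever $st\ne0$. Let $Z_1,\dots,Z_n$ be identically distributed, and suppose that
\begin{enumerate}[\upshape (i)]
\item $1/\Psi(1/Z)\deq|Z_1|$, and $\PP(|Z_1|\le x)/x$ has a finite positive limit as $x\to0^+$;
\item the law of $(Z_1,Z_2)$ dominates the product of its marginals.
\end{enumerate}
Let $X=G(Z)$, where $G$ is odd, nondecreasing, and positive on $(0,\infty)$, and let $\PP(|X_1|\le x)$ be regularly varying with index $1$ as $x\to0^+$. Then, for $c>0$, we have $c/\Psi(1/X)\deq|X_1|$ if and only if $c=1$ and $X=\sigma Z$ almost surely for some $\sigma>0$.
\end{theorem}

Take $\Psi=\|\cdot\|_{p/r}/n$ with $r<p\le\infty$, and apply the theorem to the variables $|X_i|^r$. For independent factors this recovers the constant and the law of $|X_1|$ in \cite[Theorems~4.3 and~4.4]{GL}. For correlated normal factors, the relevant product is the Wald statistic
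\[
S_{\Sigma}(X)=\Bigl(\sum_{i,j}\frac{\sigma_{ij}}{X_iX_j}\Bigr)^{-1/2},
\]
where $\Sigma=(\sigma_{ij})$ is a correlation matrix. It equals $|S_2|$ when $\Sigma$ is the identity. By \cite[Theorem~2.2]{PM}, $nS_\Sigma(Z)\deq|Z_1|$ for $Z\sim\Nor(0,\Sigma)$. If $\Sigma$ has rank at least two, we may relabel so that $|\sigma_{12}|<1$. Theorem~\ref{thm:norm} with $\Psi(y)=(y^\top\Sigma y)^{1/2}/n$ then gives the converse.

\begin{corollary}[Characterization of the normal law]
Let $\Sigma$ be a correlation matrix of rank at least two. Let $X$ have the copula of $\Nor(0,\Sigma)$ and a symmetric marginal $F$, with $F(x)-F(-x)$ regularly varying of index $1$ as $x\to0^+$. Then $cS_\Sigma(X)\deq|X_1|$ if and only if $c=n$ and $F$ is a centered normal distribution.
\end{corollary}

\section{Central limit theorems in R\'enyi divergence}\label{sec:clt}

From now on $X_1,X_2,\dots$ are i.i.d.\ and nonzero, and $T_n$ is as in \eqref{eq:clt}. We work in one of three settings, where the asymptotic relations are for $x\to0^+$.
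\begin{enumerate}
\item[(H$_1$)] $p=r=1$, and $T_n\dto U$ for a Cauchy variable $U$.
\item[(H$_2$)] $p$ is even, $0<r<p$, $0<\PP(X_1>0)<1$, and $\PP(|X_1|\le x)\sim x^r/\Gamma(1-r/p)$. Here $U$ is symmetric and $\EE\exp(-sU^{-p})=\exp(-s^{r/p})$.
\item[(H$_\infty$)] $p=\infty$, $r>0$, and $\PP(0<X_1\le x)\sim x^r$. Here $U>0$ and $U^r$ is standard exponential.
\end{enumerate}
After a change of scale, these follow from the hypotheses of \cite[Theorems~5.1--5.3]{GL}. The proofs for this section are in Appendix~\ref{appx:clt}.

Fix $q\in(1,\infty]$. The first condition is
\begin{equation}\tag{A}\label{A}
D_q(T_m\|U)<\infty\quad\text{for some }m.
\end{equation}
For finite $p$, put $\alpha=r/p$ and $Y_i=X_i^{-p}$. Then $W=U^{-p}$ is $\alpha$-stable. Its L\'evy measure $\nu$ is a multiple of $|y|^{-1-\alpha}dy$, on $\RR\setminus\{0\}$ under (H$_1$) and on $(0,\infty)$ under (H$_2$). Let $\Omega$ be the part of this set where $|y|\ge2$, and define
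\[
\rho_t(y)=\frac{t^\alpha\,\PP(Y_1\in tI_y)}{\nu(I_y)},\qquad I_y=[y-1,y+1],\quad y\in\Omega.
\]
Weak convergence gives $\rho_t(y)\to1$ for each $y$ as $t\to\infty$. The second condition is
\begin{equation}\tag{B}\label{B}
\lim_{t\to\infty}\bigl\|(\rho_t-1)^+\bigr\|_{L^q(\Omega,\nu)}=0 .
\end{equation}
It depends only on the law of $X_1$ in an arbitrarily small neighborhood of zero.

\begin{theorem}[R\'enyi central limit theorem, $p=1$]\label{thm:1}
Assume \textup{(H$_1$)} and let $1<q\le\infty$. Then $D_q(T_n\|U)\to0$ if and only if \eqref{A} and \eqref{B} hold.
\end{theorem}

For even $p$ the limit has light tails, so large factors matter too. For $s>0$ put
\[
\psi(s)=-\log\EE e^{-sY_1},\qquad\sigma_s^2=\alpha(1-\alpha)s^{\alpha-2}.
\]
Let $\EE_s$ and $\var_s$ refer to i.i.d.\ factors whose law is tilted by the density $e^{\psi(s)-sY_1}$.

\begin{theorem}[R\'enyi central limit theorem, $p$ even]\label{thm:2}
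Assume \textup{(H$_2$)}.
\begin{enumerate}[\upshape (i)]
\item Let $1<q<\infty$. Then $D_q(T_n\|U)\to0$ if and only if \eqref{A} and \eqref{B} hold and
\begin{equation}\tag{C}\label{C}
\psi(s)>(1-1/q)^{1-\alpha}s^\alpha\quad\text{for all }s>0.
\end{equation}
\item Let $q=\infty$. Then $D_\infty(T_n\|U)\to0$ if and only if \eqref{A} and \eqref{B} hold, $\psi(s)\ge s^\alpha$ for all $s>0$, and
\begin{equation}\tag{C$'$}\label{Cinf}
\var_{s_k}(Y_1)/\sigma_{s_k}^2\to1,\qquad\limsup_{k\to\infty}|\EE_{s_k}\sgn X_1|<1
\end{equation}
for every sequence with $\inf_ks_k>0$ and $\psi(s_k)-s_k^\alpha\to0$.
\end{enumerate}
\end{theorem}

The next result says when \eqref{B} can be omitted.

\begin{theorem}[Critical order]\label{thm:crit}
Let $p=r=1$, or let $p$ be even and $0<r<p$. In \textup{(i)} and \textup{(ii)} assume \textup{(H$_1$)} or \textup{(H$_2$)} accordingly.
\begin{enumerate}[\upshape (i)]
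\item Condition \eqref{B} holds whenever $q<1+r/p$.
\item If $X_1$ has a density near zero that is $O(|x|^{r-1})$, then \eqref{B} holds for all finite $q$. If this density is asymptotic to a multiple of $|x|^{r-1}$, then \eqref{B} also holds for $q=\infty$.
\item There is a symmetric law satisfying \textup{(H$_1$)} or \textup{(H$_2$)}, respectively, with the following properties. For every finite $q$ it satisfies \eqref{A} with $m=1$, and \eqref{C} if $p$ is even. Yet $D_q(T_n\|U)\not\to0$ for every $q\ge1+r/p$.
\end{enumerate}
\end{theorem}

For the Cauchy limit, the relative entropy theorem of \cite{BCG13} therefore extends to every order $q<2$ and fails for the $\chi^2$-distance. For Shepp's original product we obtain a simple test.

\begin{corollary}[Normal limit]
Let $X_1$ have a density $f$ that is continuous and positive at zero. Let $\sigma=1/(\sqrt{2\pi}f(0))$ and $1<q<\infty$. Then $D_q\bigl(nS_2(X_1,\dots,X_n)\,\|\,\Nor(0,\sigma^2)\bigr)\to0$ if and only if this divergence is finite for some $n$ and
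\begin{equation}\label{eq:normal}
\EE\exp\Bigl(-\frac{t^2\sigma^2}{2X_1^2}\Bigr)<\exp\bigl(-t\sqrt{1-1/q}\bigr)\quad\text{for all }t>0.
\end{equation}
\end{corollary}

As an example, let the factors be uniform on a symmetric interval, scaled as in (H$_2$). Then $|X_1|$ is stochastically smaller than $|U|$ and bounded. Hence $\psi(s)-\sqrt s$ is positive and tends to infinity, and convergence holds even in $D_\infty$. In contrast, take the equal mixture of the uniform laws on $[-1,1]$ and $[-\eps,\eps]$. For fixed $t$, the left side of \eqref{eq:normal} has lower limit at least $1/2$ as $\eps\to0$. So for each $q>1$ convergence fails when $\eps$ is small, although the density is bounded and compactly supported.

We end with $p=\infty$; see \cite{dHR,Sweeting} for earlier local limit theorems for extremes. Here \eqref{A} forces $X_1$ to be positive and $X_1^r$ to have a density $f$. Put $\bar F(u)=\PP(X_1>u^{1/r})$ and $H(u)=\bar F(u)e^{(1-1/q)u}$.

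\begin{theorem}[R\'enyi central limit theorem, $p=\infty$]\label{thm:inf}
Assume \textup{(H$_\infty$)}.
\begin{enumerate}[\upshape (i)]
\item Let $1<q<\infty$. Then $D_q(T_n\|U)\to0$ if and only if \eqref{A} holds, $H(u)<1$ for all $u>0$, and $t^{-1}\int_0^t|f-1|^q\to0$ as $t\to0^+$.
\item Let $q=\infty$. Then $D_\infty(T_n\|U)\to0$ if and only if \eqref{A} holds, $H\le1$, and
\[
\lim_{\eps\to0^+}\esssup\{f(u)/\bar F(u):H(u)>1-\eps\}\le1.
\]
\end{enumerate}
\end{theorem}

\section{Discussion}

The criteria of Section~\ref{sec:clt} are for the normalization $n^{1/r}$ used in \cite{GL}, and they give no rate. It would be interesting to allow a slowly varying factor in the normalization, and to find the order of $D_q(T_n\|U)$ for smooth densities.

In Section~\ref{sec:char}, regular variation cannot simply be deleted, because semistable laws give further solutions even for independent factors. We have not treated the central limit theorem for dependent factors.

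\appendix

\section{Preliminary results}\label{appx:prelim}

Let $\tau_T(x)=\max(-T,\min(x,T))$. For real random variables $A,B$ with distribution functions $F_A,F_B$, integrating $\EE|\II_{\{A\le x\}}-\II_{\{B\le x\}}|$ over $[-T,T]$ gives
\begin{equation}\label{eq:coupling}
\EE|\tau_T(A)-\tau_T(B)|=\int_{-T}^T|F_A-F_B|\,dx+2R_T(A,B),
\end{equation}
where
\[
R_T(A,B)=\int_{-T}^T\bigl[\min\bigl(F_A(x),F_B(x)\bigr)-\PP(A\le x,B\le x)\bigr]dx .
\]
The last integrand is nonnegative. It vanishes when $A$ is a nondecreasing function of $B$.

\begin{lemma}\label{lem:flux}
Let $w_i\ge0$ sum to $1$, and let $\Psi\colon\RR^n\to\RR$ satisfy $|\Psi(y)-\Psi(y')|\le\sum_iw_i|y_i-y_i'|$. Let $Y_1,\dots,Y_n$ be identically distributed, with $t\PP(|Y_1|>t)\to\lambda\in(0,\infty)$ as $t\to\infty$. Let $t_k\to\infty$, and let $h_k$ be nondecreasing functions with $h_k(t_kx)/t_k\to x$ locally uniformly. Suppose that for some $c>0$ one of the following holds for all $k$:
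\begin{enumerate}[\upshape (a)]
\item $\Psi(Y)\deq Y_1$ and $\Psi(h_k(Y))\deq ch_k(Y_1)$;
\item $h_k$ is odd, $\Psi(Y)\deq|Y_1|$, and $\Psi(h_k(Y))\deq c|h_k(Y_1)|$.
\end{enumerate}
Then $c=1$, $R_{2t_k}\bigl(\Psi(h_k(Y)),\Psi(Y)\bigr)\to0$, and
\[
\mathcal E_k\coloneqq\sum_iw_i|h_k(Y_i)-Y_i|-|\Psi(h_k(Y))-\Psi(Y)|\to0\quad\text{in probability}.
\]
\end{lemma}

\begin{proof}
Put $A_k=\Psi(h_k(Y))$, $B=\Psi(Y)$, and $M_k=\max_i|h_k(Y_i)-Y_i|$, so that $|A_k-B|\le M_k$. Fix $\eps,L>0$. For large $k$, the event $M_k>\eps t_k$ forces $\max_i|Y_i|>Lt_k$. Since $L$ is arbitrary,
\begin{equation}\label{eq:small}
t_k\PP(M_k>\eps t_k)\to0 .
\end{equation}
Hence $t_k\PP(|A_k|>t_k)\to\lambda$ and $t_k\PP(c|h_k(Y_1)|>t_k)\to c\lambda$. This gives $c=1$.

Write $\tau=\tau_{2t_k}$, $J_k=\EE|\tau(A_k)-\tau(B)|$, and $m_k=\EE|\tau(h_k(Y_1))-\tau(Y_1)|$. In case (b), $m_k$ is unchanged when $Y_1$ is replaced by $|Y_1|$. So in both cases \eqref{eq:coupling} gives $J_k=m_k+2R_{2t_k}(A_k,B)$.

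Let $E_k=\{\max_i|Y_i|\le t_k\}$. For large $k$ we have $|h_k|\le2t_k$ on $[-t_k,t_k]$. The $Y_i$ have a common law, so
\[
m_k\ge\EE\Bigl[\sum_iw_i|h_k(Y_i)-Y_i|;E_k\Bigr].
\]
On the other hand,
\[
J_k\le\EE\bigl[|A_k-B|;E_k\bigr]+\eps t_k\PP(E_k^c)+4t_k\PP(M_k>\eps t_k).
\]
Subtracting and using \eqref{eq:small}, we get $2R_{2t_k}(A_k,B)+\EE[\mathcal E_k;E_k]\le\eps n\lambda+o(1)$. Both terms on the left are nonnegative, $\eps$ is arbitrary, and $\PP(E_k)\to1$.
\end{proof}

We use the following classical facts under (H$_1$) and (H$_2$); see \cite{GK,IL,Zolotarev}. Put $b_n=n^{1/\alpha}$, $\xi_i=Y_i/b_n$, $W_n=\xi_1+\dots+\xi_n$, and $\mu_n=n\PP(\xi_1\in\cdot)$. Constants $C,c>0$ may change from line to line.
\begin{enumerate}[\upshape (F1)]
\item We have $W_n\dto W$, $\mu_n(|v|>t)\le Ct^{-\alpha}$ for $t>0$, and $\int_{|v|\le1}v\,d\mu_n=O(1)$. Under (H$_2$), $\psi(s)\sim s^\alpha$ as $s\to0$.
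\item The density $g$ of $W$ is bounded and continuous. It is positive on $\RR$ under (H$_1$) and on $(0,\infty)$ under (H$_2$). On that set, $g(y)\sim d\nu/dy$ as $|y|\to\infty$.
\item (Gnedenko's local limit theorem.) If some $W_n$ has a bounded density, then the densities $g_n$ of $W_n$ converge uniformly to $g$.
\item Under (H$_2$), if $y=\alpha s^{\alpha-1}$ and $s\to\infty$, then $g(y)\sim(2\pi\sigma_s^2)^{-1/2}e^{sy-s^\alpha}$.
\end{enumerate}

The last lemma is a standard local limit estimate, with a sign added.

\begin{lemma}\label{lem:array}
Let $(\epsilon_k,\zeta_k)$ be random pairs in $\{\pm1\}\times\RR$. Suppose that the $\zeta_k$ have mean $0$, variance $1$, and uniformly bounded densities and fourth moments, and that $\limsup|\EE\epsilon_k|<1$. Put $\varphi_k(\theta)=\EE e^{i\theta\zeta_k}$ and $\chi_k(\theta)=\EE\epsilon_ke^{i\theta\zeta_k}$. If $N_k\to\infty$, then
\[
\sqrt{N_k}\int_\RR\bigl(|\varphi_k|^{N_k}+|\chi_k|^{N_k}\bigr)d\theta\to\sqrt{2\pi}.
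\]
\end{lemma}

\begin{proof}
By Plancherel's theorem, $\varphi_k$ and $\chi_k$ are bounded in $L^2$. Uniformly in $k$ we have $|\varphi_k(\theta)|=1-\theta^2/2+O(|\theta|^3)$. So for a small fixed $\delta$, the integral of $\sqrt{N_k}|\varphi_k|^{N_k}$ over $|\theta|\le\delta$ tends to $\sqrt{2\pi}$.

Next, $1-|\varphi_k(\theta)|^2=\EE[1-\cos\theta(\zeta_k-\zeta_k')]$, where $\zeta_k'$ is an independent copy. The difference $\zeta_k-\zeta_k'$ has a uniformly bounded density and lies in $[-2,2]$ with probability at least $1/2$. Hence $\sup_k\sup_{|\theta|\ge\delta}|\varphi_k|<1$ for each $\delta>0$, and the rest of the integral of $|\varphi_k|^{N_k}$ is exponentially small.

Finally, $|\chi_k(\theta)|\le|\EE\epsilon_k|+|\theta|$. The inequality $1-\cos2x\le4(1-\cos x)$ gives $1-|\varphi_k(2\theta)|\le4(1-|\chi_k(\theta)|)$. Thus $\sup|\chi_k|\le1-c$ for large $k$, and the integral of $|\chi_k|^{N_k}$ is exponentially small too.
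\end{proof}

\section{Main proofs}

\subsection{Proofs in Section~\ref{sec:char}}\label{appx:char}

\begin{proof}[Proof of Theorem~\ref{thm:cauchy}]
Write $X_i=F^{-1}(U_i)$. By (i), $F$ has no atom at zero. The variables $U_i'=F(0)-U_i\bmod1$ have a rotation-invariant copula that is not comonotone, and $1/X_i$ is a nondecreasing function of $U_i'$. Thus $1/X_i=h(Y_i)$, where $h$ is nondecreasing and $Y_i=-\cot(\pi U_i')$ is standard Cauchy. With $\Psi(y)=\sum_iw_iy_i$, the equation reads $\Psi(h(Y))\deq ch(Y_1)$. We first show that
\begin{equation}\label{eq:ergodic}
\Psi(Y)\deq Y_1,\quad\text{and every Borel $\phi$ with $\phi(\Psi(Y))=\phi(Y_1)$ a.s.\ is constant a.e.}
\end{equation}
The first assertion is the identity of \cite{PW}; the inner function argument below is classical, cf.\ \cite{Letac}.

By rotation invariance, $z=e^{2\pi iU_1'}$ is uniform on the circle and independent of the vector of $\zeta_j=e^{2\pi i(U_j'-U_1')}$. Condition on that vector. Let $K(z)=i(1+z)/(1-z)$, which maps the disc onto the upper half-plane. Then $Y_j=K(\zeta_jz)$ and $\Psi(Y)=K(\beta(z))$, where $\beta(z)=K^{-1}\bigl(\sum_jw_jK(\zeta_jz)\bigr)$ is a finite Blaschke product with $\beta(0)=0$. All positive powers of $\beta$ have mean zero on the circle, so $\beta(z)$ is uniform. This proves the first assertion.

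For the second, we may assume that $\phi$ is bounded. With positive probability the $\zeta_j$ are not all equal. Fix such a vector for which $\phi\circ K\circ\beta=\phi\circ K$ a.e. Then $|\beta'(0)|=|\sum_jw_j\zeta_j|<1$, so the iterates of $\beta$ tend to $0$ in the disc. The harmonic extension of $\phi\circ K$ is invariant under $\beta$, and is therefore constant. This proves \eqref{eq:ergodic}.

If $F$ is Cauchy, then so is the law of $1/X_1$. Hence $h$ is affine and the equation holds with $c=1$.

Conversely, suppose that the equation holds. By (i) and (ii), the two tails of $1/X_1$ are asymptotically equal and regularly varying with index $-1$. Inverting them \cite[Theorem~1.5.12]{BGT} gives $h(tx)/h(t)\to x$ as $t\to\infty$. The convergence is locally uniform because $h$ is monotone. Choose $t_k\to\infty$ such that $\lambda_k=h(t_k)/t_k$ converges in $[0,\infty]$, and put
\begin{equation}\label{eq:phi}
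a=\lim\min(1,\lambda_k),\qquad\tilde a=\lim\min(1,1/\lambda_k),\qquad\phi(y)=\tilde ah(y)-ay.
\end{equation}
Note that $\max(a,\tilde a)=1$. For $b\in\RR$, Lemma~\ref{lem:flux}(a) applies to $h_k=h/\lambda_k+b\max(1,1/\lambda_k)$: first with $b=0$, which gives $c=1$, and then with any $b$. Here the added constant is $o(t_k)$ because $h(t_k)\to\infty$. Multiplying $\mathcal E_k$ by $\min(1,\lambda_k)$ and passing to the limit, we get
\[
\sum_iw_i|\phi(Y_i)+b|=\Bigl|\sum_iw_i\bigl(\phi(Y_i)+b\bigr)\Bigr|\quad\text{a.s.}
\]
This holds for all rational $b$, so $\phi(Y_1)=\dots=\phi(Y_n)$ almost surely.

Suppose that $a\tilde a=0$. Then $\phi$ is monotone and unbounded. Since $\Psi(Y)$ lies between $\min_iY_i$ and $\max_iY_i$, we get $\phi(\Psi(Y))=\phi(Y_1)$, contrary to \eqref{eq:ergodic}. So $\lambda_k$ has a finite positive limit. After rescaling $X$ we may assume that this limit is $1$, and then $\phi(y)=h(y)-y$.

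Now apply Lemma~\ref{lem:flux}(a) with $h_k=h+b$. Since $R_T$ is nondecreasing in $T$, we obtain $R_T\bigl(\Psi(h(Y))+b,\Psi(Y)\bigr)=0$ for all $T$ and $b$. So the joint distribution function of $\Psi(h(Y))$ and $\Psi(Y)$ is the minimum of its marginals almost everywhere in the plane, and everywhere by right continuity. This pair therefore has the law of $(h(Y_1),Y_1)$, and $\Psi(h(Y))=h(\Psi(Y))$ almost surely. It follows that
\[
\phi(\Psi(Y))=\sum_iw_i\phi(Y_i)=\phi(Y_1)\quad\text{a.s.}
\]
By \eqref{eq:ergodic}, $\phi$ is constant a.e. Thus $1/X_1$ is Cauchy, and so is $X_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Sufficiency follows from homogeneity. For necessity, put $Y=1/Z$, $h(y)=1/G(1/y)$, and $h(0)=0$. Then $h$ is odd and nondecreasing, and $1/X=h(Y)$. By (i), $\PP(|X_1|\le x)$ is asymptotic to a multiple of the generalized inverse of $G$. Hence $G$ is regularly varying with index $1$ at $0^+$, and $h(tx)/h(t)\to x$ locally uniformly.

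Define $t_k,\lambda_k,a,\tilde a,\phi$ as in \eqref{eq:phi}. Lemma~\ref{lem:flux}(b) with $h_k=h/\lambda_k$ gives $c=1$ and, in the limit,
\[
\sum_iw_i|\phi(Y_i)|=\bigl|\tilde a\Psi(h(Y))-a\Psi(Y)\bigr|\le\Psi\bigl(\phi(Y_1)e_1+\phi(Y_2)e_2\bigr)+\sum_{i\ge3}w_i|\phi(Y_i)|\quad\text{a.s.}
\]
The strict inequality assumed for $\Psi$ forces $\phi(Y_1)\phi(Y_2)=0$ almost surely. By (ii), $\PP(\phi(Y_1)\ne0)^2=0$. Thus $\tilde a/X_i=a/Z_i$ almost surely. Since $\max(a,\tilde a)=1$, both constants are positive.
\end{proof}

\subsection{Proofs in Section~\ref{sec:clt}}\label{appx:clt}

Let $\ell_n$ be the density of $T_n$ with respect to the law of $U$, and let $q'$ be the conjugate exponent of $q$. Then $D_q(T_n\|U)\to0$ means that $\|\ell_n\|_q\to1$. For finite $q$, since $\EE\ell_n(U)=1$, uniform convexity shows that this is equivalent to $\ell_n\to1$ in $L^q$. For every $q\in(1,\infty]$ it is therefore equivalent to $\|(\ell_n-1)^+\|_q\to0$.

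Suppose for now that $p$ is finite, so that $W_n=T_n^{-p}$. For $p=1$ put $G_n=g_n$. For even $p$, let $g_n^\pm$ be the density of $W_n$ on the event $\{\pm T_n>0\}$, and put $G_n=2\max(g_n^+,g_n^-)$. In both cases $g_n\le G_n\le2g_n$. The likelihood ratio is $g_n/g$ for $p=1$ and $2g_n^\pm/g$ for even $p$. Thus $D_q(T_n\|U)\to0$ if and only if
\begin{equation}\label{eq:goal}
\bigl\|(G_n/g-1)^+\bigr\|_{L^q(g\,dy)}\to0 .
\end{equation}
We treat compact sets, large $|y|$, and small $y$ in turn. For a function $u$, write $u^{[\eta]}(y)=\sup_{|x-y|\le\eta}|u(x)|$.

\begin{lemma}\label{lem:local}
Assume \eqref{A}. For large $n$ the functions $g_n$ and $G_n$ are continuous, and both converge uniformly to $g$. Moreover,
\begin{equation}\label{eq:amalgam}
\lim_{K\to\infty}\limsup_{n\to\infty}\int_{|y|>K}G_n^{[1]}\,dy=0 .
\end{equation}
\end{lemma}

\begin{proof}
H\"older's inequality gives
\[
\sum_{k\in\mathbb Z}\|g_m\|_{L^q[k,k+1]}\le\|g_m/g\|_{L^q(g\,dy)}\Bigl(\sum_k\sup_{[k,k+1]}g\Bigr)^{1/q'}<\infty .
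\]
Choose an integer $j\ge2$ with $j/(j-1)\le q$. By Young's inequality, a convolution of $j$ of the pieces $g_m\II_{[k,k+1]}$ is bounded by the product of their $L^q$ norms. It is continuous and supported in an interval of length $j$. Summing over the pieces shows that $g_n$ is bounded and continuous and that $a_n\coloneqq\|g_n^{[1]}\|_1<\infty$, for $n=jm$ and hence for all $n\ge jm$. By (F3), $g_n\to g$ uniformly.

For even $p$, let $\chi(\theta)=\EE\sgn(X_1)e^{i\theta Y_1}$. The function $\chi^{jm}$ is the Fourier transform of a bounded integrable function, so it lies in $L^2$ and vanishes at infinity. We have $|\chi(0)|<1$ because both signs occur. For $\theta\ne0$, the equality $|\chi(\theta)|=1$ would make $Y_1$ a lattice variable, contrary to \eqref{A}. Thus $\sup|\chi|<1$. For large $n$ the function $g_n^+-g_n^-$ is therefore continuous and bounded by $b_n\int|\chi|^n\to0$. Hence $G_n\to g$ uniformly.

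Split $W_n=V_1+V_2$ into the sums of $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ terms, with densities $u_1,u_2$. For $|y|\ge K-1$,
\[
g_n(y)\le\sum_{i=1}^2\EE\bigl[u_{3-i}(y-V_i);\,|V_i|\ge(K-1)/2\bigr].
\]
The $u_i$ are rescalings of $g_{\lfloor n/2\rfloor}$ and $g_{\lceil n/2\rceil}$ by bounded factors, and the $V_i$ are tight. So for large $n$,
\begin{equation}\label{eq:rec}
\int_{|y|>K}g_n^{[1]}\,dy\le\eps(K)\max\bigl(a_{\lfloor n/2\rfloor},a_{\lceil n/2\rceil}\bigr),
\end{equation}
where $\eps(K)$ does not depend on $n$ and tends to $0$ as $K\to\infty$. Fixing $K$ with $\eps(K)\le1/2$ gives $a_n\le C+\frac12\max(a_{\lfloor n/2\rfloor},a_{\lceil n/2\rceil})$. Hence $a_n$ is bounded for large $n$, and \eqref{eq:rec} gives \eqref{eq:amalgam}.
\end{proof}

The next proof uses the single big jump decomposition familiar from local large deviations \cite{DDS}.

\begin{lemma}\label{lem:heavy}
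Condition \eqref{eq:goal} implies \eqref{B}. Conversely, \eqref{A} and \eqref{B} imply
\begin{equation}\label{eq:heavy}
\lim_{K\to\infty}\limsup_{n\to\infty}\bigl\|(G_n/g-1)^+\II_{\{|y|>K\}}\bigr\|_{L^q(g\,dy)}=0 .
\end{equation}
\end{lemma}

\begin{proof}
By the homogeneity of $\nu$,
\begin{equation}\label{eq:scale}
\rho_{lb_n}(y)=\mu_n(lI_y)/\nu(lI_y)\qquad(l>0,\ y\in\Omega).
\end{equation}

\emph{Necessity.} Fix $\eps\in(0,1/2)$. By tightness there is $M$ such that, for all $n$, both $|\sum_{j\ge2}\xi_j|$ and $\max_{j\ge2}|\xi_j|$ are at most $M$ with probability at least $1-\eps$. Take $L\ge M/\eps$ so large that $g\le(1+\eps)\,d\nu/dy$ for $|y|\ge L/2$. For large $t$, choose $n$ with $l=t/b_n\in[L,2L]$.

Let $y\in\Omega$ and $J_y=l[y-1-\eps,y+1+\eps]$. For each $i$, consider the event that $\xi_i\in lI_y$ while the other terms and their sum are at most $M$ in absolute value. These $n$ events are disjoint, and each implies $W_n\in J_y$. So $(1-\eps)\mu_n(lI_y)\le\PP(W_n\in J_y)$. Also $\PP(W\in J_y)\le(1+C\eps)\nu(lI_y)$. By \eqref{eq:scale},
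\[
\rho_t(y)\le(1+C\eps)\bigl(1+v_n(y)\bigr),\qquad v_n(y)=\EE\bigl[(g_n/g-1)^+(W)\bigm|W\in J_y\bigr].
\]
We have $d\nu/dy\le C_L\PP(W\in J_y)$, and each point lies in $J_y$ only for $y$ in an interval of length at most $3$. Jensen's inequality and Fubini's theorem give
\[
\|v_n\|_{L^q(\Omega,\nu)}\le C_L\|(g_n/g-1)^+\|_{L^q(g\,dy)}\to0.
\]
Since $\nu(\Omega)<\infty$ and $\eps$ is arbitrary, \eqref{B} follows.

\emph{Sufficiency.} Put $\delta=\alpha/24$. Let $V_1,V_2$ be as in Lemma~\ref{lem:local}, and let $M_i$ be the largest absolute value of a term of $V_i$. By (F1), the sum of the terms $\xi_j\II_{\{|\xi_j|\le\delta t\}}$ of $V_i$ has variance at most $Ct^{2-\alpha}$, and mean $o(t)$ as $t\to\infty$, uniformly in $n$. Bennett's inequality \cite{Bennett} implies that a sum of independent centered terms bounded by $b$, with variance at most $v$, exceeds $x$ in absolute value with probability at most $2(ev/(bx))^{x/b}$. With $b=2\delta t$ and $x=t/4$ we obtain, for large $t$,
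\[
\PP(|V_i|\ge t/2,\ M_i\le\delta t)\le Ct^{-3}.
\]
At least one of the two halves has $|V_i|\ge|W_n|/2$, and the other half has a uniformly bounded density. Hence, on the event $\{\max_j|\xi_j|\le\delta|W_n|\}$, the density of $W_n$ is at most $C|y|^{-3}$ for large $|y|$ and $n$. On the complementary event we use a union bound over the index of a large term. For almost every such $y$ this gives
\[
G_n(y)\le C|y|^{-3}+\int_{|v|>\delta|y|}\tilde G_n(y-v)\,\mu_n(dv),\qquad\tilde G_n(x)=\frac{b_n}{b_{n-1}}G_{n-1}\Bigl(\frac{b_nx}{b_{n-1}}\Bigr).
\]
Let $0<\eta\le1$. We have $\tilde G_n(y-v)\le\tilde G_n^{[\eta]}(y-z)$ whenever $|z-v|\le\eta$. Averaging over such $z$ and using \eqref{eq:scale}, we get
\begin{equation}\label{eq:jump}
G_n(y)\le C|y|^{-3}+\int_{z\in\Omega,\,|z|>\delta|y|/2}\rho_{\eta b_n}(z/\eta)\,\frac{\nu([z-\eta,z+\eta])}{2\eta}\,\tilde G_n^{[\eta]}(y-z)\,dz .
\end{equation}
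By Lemma~\ref{lem:local}, $\tilde G_n^{[\eta]}\to g^{[\eta]}$ in $L^1$. The first term in \eqref{eq:jump} is $O(g(y)/|y|)$.

Let $q<\infty$. Take $\eta=1$ and multiply \eqref{eq:jump} by $g(y)^{-1/q'}$. On the range of integration this factor is at most $C|z|^{(1+\alpha)/q'}$. Young's inequality gives
\[
\bigl\|(G_n/g)\II_{\{|y|>K\}}\bigr\|_{L^q(g\,dy)}\le C/K+C\bigl\|\rho_{b_n}\II_{\{|z|>\delta K/2\}}\bigr\|_{L^q(\Omega,\nu)}.
\]
By \eqref{B}, the upper limit of the last norm as $n\to\infty$ is $O(K^{-\alpha/q})$. This proves \eqref{eq:heavy}.

Let $q=\infty$. Then $\sup\rho_{\eta b_n}\le1+o(1)$. The ratio $\nu([z-\eta,z+\eta])/(2\eta g(y))$ is bounded on the range of integration. It tends to $1$ as $|y|\to\infty$, uniformly for bounded $y-z$. Therefore
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\esssup_{|y|>K}G_n/g\le\|g^{[\eta]}\|_1,
\]
and the right side tends to $1$ as $\eta\to0$.
\end{proof}

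\begin{proof}[Proof of Theorem~\ref{thm:1}]
Condition \eqref{A} is clearly necessary, and \eqref{B} is necessary by Lemma~\ref{lem:heavy}. If both hold, then $G_n/g\to1$ uniformly on compact sets by Lemma~\ref{lem:local}. Together with \eqref{eq:heavy} this gives \eqref{eq:goal}.
\end{proof}

For even $p$, the same argument covers $y\ge\eps$ for every $\eps>0$. It remains to show that the conditions on $\psi$ in Theorem~\ref{thm:2}, including \eqref{Cinf}, are necessary, and that together with \eqref{A} they imply
\begin{equation}\label{eq:light}
\lim_{\eps\to0}\limsup_{n\to\infty}\bigl\|(G_n/g-1)^+\II_{\{y<\eps\}}\bigr\|_{L^q(g\,dy)}=0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:2}\textup{(i)}]
Put $\kappa=(1-1/q)^{1-\alpha}$ and $Q_n(\eps)=\int_0^\eps g_n^qg^{1-q}$. Since $(\EE e^{-q'sW})^{1/q'}=e^{-\kappa s^\alpha}$, H\"older's inequality gives $\EE e^{-sW_n}\le Q_n(\eps)^{1/q}e^{-\kappa s^\alpha}+e^{-\eps s}$. With $s=b_nu$ this reads
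\begin{equation}\label{eq:holder}
e^{-n(\psi(u)-\kappa u^\alpha)}\le Q_n(\eps)^{1/q}+e^{n\kappa u^\alpha-\eps b_nu}.
\end{equation}
If \eqref{eq:goal} holds, then $\limsup_nQ_n(\eps)\le\PP(W\le\eps)<1$. Since $b_n/n\to\infty$, letting $n\to\infty$ in \eqref{eq:holder} proves \eqref{C}.

Conversely, assume \eqref{A} and \eqref{C}. Take $n=m$ in \eqref{eq:holder}, let $u\to\infty$, and then let $\eps\to0$. This shows that $\psi(u)-\kappa u^\alpha\to\infty$. Using also \eqref{C} and $\psi(u)\sim u^\alpha$ at zero, we find $a>0$ and $\eta\in(0,1)$ such that
\begin{equation}\label{eq:gap}
\psi(u)-\kappa u^\alpha\ge1\quad(u\ge a),\qquad(1-\eta)\psi(u)\ge(\kappa+\eta)u^\alpha\quad(0<u\le a).
\end{equation}

The key step is to replace the weight $g^{1-q}$ by a mixture of exponentials, since exponential weights commute with convolution. For $K>0$ put
\[
\omega_K(y)=\int_K^\infty\bigl(\sigma_se^{\kappa s^\alpha-sy}\bigr)^q\,ds .
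\]
With $t=q's$ the exponent becomes $(q-1)(t^\alpha-ty)$. It is maximal where $y=\alpha t^{\alpha-1}$, and its second derivative there is $-(q-1)\sigma_t^2$. Laplace's method and (F4) give
\[
\omega_K(y)\sim C_*\,g(y)^{1-q}\qquad(y\to0),
\]
with $C_*>0$ independent of $K$. Since $\omega_K$ is decreasing and $g$ is bounded, we also have $\omega_K\le C_Kg^{1-q}$ on $(0,\infty)$.

Put $\Lambda_n(s)=\sigma_se^{\kappa s^\alpha}\|e^{-sy}g_n(y)\|_{L^q(dy)}$, so that $\int g_n^q\omega_K=\int_K^\infty\Lambda_n^q$. By \eqref{A}, $\int_K^\infty\Lambda_m^q<\infty$ for every $K>0$. Moreover, for each $K$ there is $\eps>0$ such that, for all $n\ge m$,
\begin{equation}\label{eq:mix}
Q_n(\eps)\le\frac2{C_*}\int_K^\infty\Lambda_n(s)^q\,ds .
\end{equation}

If $v$ is a density and $V\ge0$ is a random variable, Minkowski's inequality gives
\begin{equation}\label{eq:mink}
\|e^{-sy}\,\EE v(y-V)\|_q\le\|e^{-sy}v(y)\|_q\;\EE e^{-sV}.
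\end{equation}
First let $s\le ab_n$, and let $v$ be the density of the sum of $\lfloor\eta n\rfloor$ of the $\xi_i$. By Lemma~\ref{lem:local}, $\|v\|_q\le C$ for large $n$. So \eqref{eq:gap} and \eqref{eq:mink} give $\Lambda_n(s)\le C\sigma_se^{-\eta s^\alpha}$.

Next let $s=b_nu$ with $u\ge a$, and let $v$ be the density of the sum of $m$ of the $\xi_i$. After rescaling, \eqref{eq:gap} and \eqref{eq:mink} give
\[
\Lambda_n(b_nu)\le(b_n/b_m)^{\alpha/2-1/q}\,e^{-(n-m)}\,\Lambda_m(b_mu).
\]
Hence
\[
\int_{ab_n}^\infty\Lambda_n^q\le(n/m)^{q/2}e^{-q(n-m)}\int_{ab_m}^\infty\Lambda_m^q\to0 .
\]
By \eqref{eq:mix}, $\lim_{\eps\to0}\limsup_nQ_n(\eps)\le C\int_K^\infty\sigma_s^qe^{-q\eta s^\alpha}ds$, with $C$ independent of $K$. Let $K\to\infty$. Since $G_n\le2g_n$, we obtain \eqref{eq:light}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}\textup{(ii)}]
As in \cite{BG}, we use exponential tilting. Put $A(s)=\psi(s)-s^\alpha$ and $L_n=\exp D_\infty(T_n\|U)$. Under the tilt $s$, let $f_{n,s}^\pm$ be the density of $Y_1+\dots+Y_n$ on $\{\pm T_n>0\}$, and put $F_{n,s}=2\max(f_{n,s}^+,f_{n,s}^-)$. The tilted stable density is $\gamma_{n,s}(x)=e^{ns^\alpha-sx}g(x/b_n)/b_n$. By definition,
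\begin{equation}\label{eq:tilt}
\frac{G_n(y)}{g(y)}=e^{-nA(s)}\frac{F_{n,s}(b_ny)}{\gamma_{n,s}(b_ny)},\qquad\text{and so}\qquad F_{n,s}\le L_ne^{nA(s)}\gamma_{n,s}\quad\text{a.e.}
\end{equation}

The density $\gamma_{n,s}$ has variance $n\sigma_s^2$, and its standardized fourth cumulant is a constant times $1/(ns^\alpha)$. The modulus of its characteristic function at $s\theta$ is
\[
\exp\bigl\{-ns^\alpha\bigl(\operatorname{Re}(1-i\theta)^\alpha-1\bigr)\bigr\}\le\exp\bigl\{-cns^\alpha\min(\theta^2,|\theta|^\alpha)\bigr\}.
\]
Consequently, for each $s_0>0$,
\begin{equation}\label{eq:unif}
\text{the standardized $\gamma_{n,s}$ have bounded densities and fourth moments,}
\end{equation}
uniformly in $n\ge1$ and $s\ge s_0$.

\emph{Necessity.} Suppose that $L_n\to1$. Integrating \eqref{eq:tilt} gives $1\le L_ne^{nA(s)}$ for all $n$, so $A\ge0$. Let $s_k\ge s_0>0$ and $A(s_k)\to0$. Fix $\eps\in(0,1)$ and $n$ with $L_n<1+\eps$. For large $k$ we have $2f_{n,s_k}^\pm\le(1+\eps)\gamma_{n,s_k}$. Integration gives $|\EE_{s_k}\sgn X_1|^n\le\eps$, which proves the second half of \eqref{Cinf}.

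The density $f=f_{n,s_k}^++f_{n,s_k}^-$ satisfies $|f-\gamma_{n,s_k}|\le\gamma_{n,s_k}$ and $\|f-\gamma_{n,s_k}\|_1\le2\eps$. Standardize both densities by the mean and variance of $\gamma_{n,s_k}$. By \eqref{eq:unif} and the Cauchy--Schwarz inequality, their first two moments differ by $O(\sqrt\eps)$, with a constant independent of $n$. So $\var_{s_k}(Y_1)/\sigma_{s_k}^2=1+O(\sqrt\eps)$ for large $k$. This proves the first half.

\emph{Sufficiency.} To prove \eqref{eq:light}, it suffices to show that $\limsup G_n(y)/g(y)\le1$ along any sequence of pairs with $n\to\infty$ and $y\to0^+$. Define $s$ by $y=\alpha(b_ns)^{\alpha-1}$. Then $ns^\alpha\to\infty$, and (F4) gives $\gamma_{n,s}(b_ny)\sim(2\pi n\sigma_s^2)^{-1/2}$. By \eqref{eq:tilt}, we must show that
\begin{equation}\label{eq:last}
\limsup\,e^{-nA(s)}\sqrt{2\pi n}\,\sigma_s\|F_{n,s}\|_\infty\le1 .
\end{equation}
Note that $\|F_{n,s}\|_\infty$ is nonincreasing in $n$, since adding a factor is a convolution on the group $\{\pm1\}\times\RR$. After passing to a subsequence, there are three cases.

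In the first case, $\inf s>0$ and $\inf A(s)>0$. By \eqref{eq:tilt} and \eqref{eq:unif}, $\|F_{n,s}\|_\infty\le\|F_{m,s}\|_\infty\le Ce^{mA(s)}/\sigma_s$. The quantity in \eqref{eq:last} is then at most $C\sqrt n\,e^{-(n-m)A(s)}\to0$.

In the other two cases we group the factors into blocks of length $l$. Under the tilt, let $\zeta$ be the standardized sum $Y_1+\dots+Y_l$ and let $\epsilon=\sgn(X_1\cdots X_l)$. We check the hypotheses of Lemma~\ref{lem:array} and the relation $\var_s(Y_1)\sim\sigma_s^2$.

In the second case, $\inf s>0$ and $A(s)\to0$. Take $l=m$. Then $F_{m,s}\le C\gamma_{m,s}$ by \eqref{eq:tilt}, so everything follows from \eqref{eq:unif} and \eqref{Cinf}.

In the third case, $s\to0$. Take $l=\lfloor s^{-\alpha}\rfloor$, so that $l\to\infty$ and $sb_l\to1$. The tilted densities of $W_l$ on the two sign events are proportional to $e^{-sb_ly}g_l^\pm(y)$. By Lemma~\ref{lem:local}, $g_l^\pm\to g/2$ uniformly. So these densities are uniformly bounded, $\EE_s\epsilon\to0$, and all tilted moments of $W_l$ converge to those of $\gamma_{1,1}$. In particular, $\var_s(Y_1)\sim b_l^2\sigma_1^2/l\sim\sigma_s^2$.

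In both cases $N=\lfloor n/l\rfloor\to\infty$. Fourier inversion and Lemma~\ref{lem:array} give
\[
\|F_{n,s}\|_\infty\le\|F_{Nl,s}\|_\infty\le\frac{\int(|\varphi|^N+|\chi|^N)\,d\theta}{2\pi\sqrt{l\var_s(Y_1)}}\sim\frac1{\sqrt{2\pi n}\,\sigma_s}.
\]
Since $A\ge0$, this proves \eqref{eq:last}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
(i) The bound $\PP(|Y_1|>x)\le Cx^{-\alpha}$ gives $\rho_t(y)\le C|y|$. By Fubini's theorem it also gives $\int_{\Omega_j}\rho_t\,d\nu\le C2^{-j\alpha}$, where $\Omega_j=\Omega\cap\{2^j\le|y|<2^{j+1}\}$. Hence
\[
\int_{\Omega_j}\rho_t^q\,d\nu\le C2^{j(q-1-\alpha)},
\]
which is summable in $j$ for $q<1+\alpha$. On each $\Omega_j$ we have $\rho_t\to1$ boundedly, so \eqref{B} follows.

(ii) For large $|y|$, the density of $Y_1$ is at most $C\,d\nu/dy$ in the first case, and asymptotic to $d\nu/dy$ in the second. So $\rho_t\to1$ boundedly in the first case and uniformly in the second.

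(iii) For $p=1$ let $W$ be standard Cauchy, and for even $p$ let it be as in (H$_2$). Put $t_j=e^{j^4}$ and $y_{ij}=4^it_j$ for $j\ge2$ and $1\le i\le j^3$. The intervals $[y_{ij}/2,y_{ij}+t_j]$ are disjoint. Starting from the law of $W$, remove the mass of each interval $[(1-1/j)y_{ij},y_{ij}]$ and spread it uniformly over $[y_{ij},y_{ij}+t_j]$. For $p=1$, do the same symmetrically on the negative axis. Let $Y_1$ have the resulting law. Let $X_1=1/Y_1$ for $p=1$, and $X_1=\pm Y_1^{-1/p}$ with an independent fair sign for even $p$.

The mass moved at $y_{ij}$ is of order $y_{ij}^{-\alpha}/j$. So the tails of $Y_1$ are asymptotic to those of $W$. This gives (H$_2$), or, by symmetry, (H$_1$). For even $p$, mass has moved only to the right, so $\psi(s)\ge s^\alpha$ and \eqref{C} holds.

The likelihood ratio of $Y_1$ to $W$ is at most $1$ off the receiving intervals. On those of level $j$ it is at most $C4^{j^3}$, and they have total probability $O(t_j^{-\alpha})$ under the law of $W$. Since $\sum_j4^{qj^3}e^{-\alpha j^4}<\infty$, condition \eqref{A} holds with $m=1$ for every finite $q$.

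Finally, $\rho_{t_j}(y)\ge c4^i/j$ for $y\in[4^i,4^i+1]$ and $i\le j^3$. Therefore
\[
\int_\Omega\rho_{t_j}^{1+\alpha}\,d\nu\ge c\,j^{2-\alpha}\to\infty .
\]
Since $\nu(\Omega)<\infty$, condition \eqref{B} fails for all $q\ge1+\alpha$. By Lemma~\ref{lem:heavy}, so does \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
Assume \eqref{A}, which is necessary. Then $T_n^r=n\min_iX_i^r$. Its density with respect to the standard exponential law is $\ell_n(x)=f(x/n)\bar F(x/n)^{n-1}e^x$.

(i) We have $\bar F(x/n)^{n-1}e^x\to1$ locally uniformly. So $\ell_n\to1$ in $L^q[0,K]$ for every $K$ if and only if $t^{-1}\int_0^t|f-1|^q\to0$. It remains to study
\[
Q_n(K)=\int_K^\infty\ell_n^qe^{-x}\,dx=n\int_{K/n}^\infty f(u)^qe^{(q-1)u}H(u)^{q(n-1)}\,du .
\]
H\"older's inequality, applied to $\PP(T_n^r>nu)$, gives $H(u)^{nq}\le Q_n(nu)$. If $\ell_n\to1$ in $L^q(e^{-x}dx)$, then $Q_n(nu)\to0$, so $H(u)<1$. This proves necessity.

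Conversely, assume the conditions of the theorem. The same inequality with $n=m$ shows that $H(u)\to0$ as $u\to\infty$. Choose $a>0$ such that $H(u)\le e^{-cu}$ and $\int_0^uf^q\le Cu$ for $u\le a$. By continuity, $\vartheta=\sup_{u\ge a}H(u)<1$. Split the integral at $a$, and cut the first part at the points $j/n$. For integer $K$ we get
\[
Q_n(K)\le C\sum_{j\ge K}(j+1)e^{-cj}+\frac nm\,\vartheta^{q(n-m)}Q_m(0).
\]
Thus $\lim_K\limsup_nQ_n(K)=0$, which proves sufficiency.

(ii) Let $L_n=\esssup\ell_n$. Where $\bar F(u)>0$ we have $\ell_n(nu)=H(u)^nf(u)/\bar F(u)$, and $\ell_n$ vanishes almost everywhere else. Also $H(u)^n\le L_n$.

If $L_n\to1$, then $H\le1$. Moreover, $f/\bar F\le L_n(1-\eps)^{-n}$ a.e.\ on $\{H>1-\eps\}$. Letting $\eps\to0$ and then $n\to\infty$ gives the last condition.

Conversely, assume the conditions. On $\{H>1-\eps\}$ we have $\ell_n(nu)\le f(u)/\bar F(u)$. On its complement, $\ell_n(nu)\le L_m(1-\eps)^{n-m}$ a.e. Letting $n\to\infty$ and then $\eps\to0$ gives $\limsup L_n\le1$.
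\end{proof}

\end{document}
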